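# Zeros of the S-matrix of chaotic cavities with a single absorber, given the absorption spectrum: exact results

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the absorption spectrum of a GOE or GUE cavity with one localized absorber reveals about which zeros of its scattering matrix lie below the real axis. For one open channel we treat the bulk limit at arbitrary coupling and absorption strength. Given the spectrum, the signs of the imaginary parts of the zeros are in a Gibbs state of an explicit antiferromagnetic Ising chain, with the same interaction in both symmetry classes. The spectrum fixes the number of zeros below the axis in a long window up to a Gaussian error, whose variance is positive and strictly sub-binomial. When channel and absorber have equal coupling constants, this is an unconditional central limit theorem. For two or more channels, at finite size $N\ge2$ and with Gaussian couplings, the two classes differ. With time-reversal symmetry the absorption matrix almost surely determines every zero. Without it all sign patterns remain possible, and we find their probabilities.

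---

A lossy cavity can absorb an incident wave completely when a zero of its scattering matrix lies on the real energy axis [1]. For chaotic cavities this coherent perfect absorption has been studied by Random Matrix Theory since [2, 3]; see [4] for a recent review. Without losses all zeros lie in the upper half-plane, and a localized absorber drags some of them across the axis. Fyodorov, Suwunnarat and Kottos [3] read the number $L_a$ of zeros that have crossed as the number of perfect absorbing states. They studied its mean non-perturbatively, and at weak coupling they assigned it a binomial law. For broken time-reversal symmetry, Osman and Fyodorov [5], extending [6], later found that the zeros form a determinantal process. They left the correlations in the time-reversal invariant case open.

The methods proposed in [5, 7] for locating the zeros need either the phase of the $S$-matrix or access to the absorbing channel. The basic observable of an absorber, however, is the absorbed power. It gives the real part of each zero and its distance from the axis. **What does it say about the side of the axis on which each zero lies?**

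We answer this question for a single absorber. Theorems 1 and 2 give the exact conditional law of the sides at finite size, with Gaussian couplings, in both symmetry classes. For one channel, Theorem 3 identifies the bulk limit as an Ising chain. Theorem 4 then shows what replaces the binomial law: conditionally, $L_a$ is still distributed as a sum of independent Bernoulli variables, but their success probabilities are unequal. No determinantal structure of the zeros is used, so the time-reversal invariant case is covered.

The ambiguity of reflecting zeros is classical in phase retrieval [8] and network synthesis [9]. Our concern is the probability that a chaotic cavity gives to each reflection. For the GUE, the Vandermonde factor that appears below is already visible in the joint density of [5]. The Bernoulli representation comes from the solution of Johnson's conjecture by Borcea and Brändén [10].

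A cavity consists of a self-adjoint $N\times N$ matrix $H$, an $N\times M$ matrix $W$ of channel couplings, and an absorber vector $v$. All are real for $\beta=1$ and complex for $\beta=2$. Put $U=(W,v)$. At finite $N$ we use Gaussian couplings [11] of strengths $\gamma,\gamma_0>0$:
$$
P(H,U)\propto\exp\Big[-\frac{\beta N}{4}\operatorname{tr}H^2-\frac{\beta N}{2\gamma}\operatorname{tr}W^\dagger W-\frac{\beta N}{2\gamma_0}v^\dagger v\Big].\tag{1}
$$
With $\mathcal H=H-iUU^\dagger$, the scattering matrix $S$ is the upper $M\times M$ block of
$$
\mathcal S(z)=1-2iU^\dagger(z-\mathcal H)^{-1}U=\frac{1-iK}{1+iK},\qquad K=U^\dagger(z-H)^{-1}U .\tag{2}
$$
Write $f^*(z)=f(\bar z)^\dagger$. The *absorption spectrum* is the matrix function $A=1-S^*S$ on the real axis. Define
$$
p=\det(z-H-iWW^\dagger+ivv^\dagger),\qquad q=\det(z-\mathcal H),\qquad b=q\,v^\dagger(z-\mathcal H)^{-1}W .
$$
Here $b$ is a row of polynomials of degree less than $N$, with top coefficient $v^\dagger W$. We have $\det S=p/q$, and the last row of $\mathcal S$ is $(-2ib,\,p^*)/q$. Unitarity gives
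$$
qq^*=pp^*+4bb^*,\qquad A=\frac{4b^*b}{qq^*},\qquad 1-\operatorname{tr}A=\frac{pp^*}{qq^*}.\tag{3}
$$

Almost surely $pp^*qq^*$ has only simple zeros. Indeed, its discriminant is a polynomial in the real coordinates of $(H,U)$, and first-order perturbation theory shows that it is nonzero at generic weak coupling. So $A$ determines $q$ and $pp^*$. Write the zeros of $p$ as
$$
z_n=E_n+i\sigma_nY_n,\qquad Y_n>0,\quad\sigma_n=\pm1 .
$$
Then $A$ determines all $E_n$ and $Y_n$, and the unknowns are the signs $\sigma_n$. We put $\Delta(z)=\prod_{n<k}(z_n-z_k)$.

**Exact treatment for a single channel.** For an isolated resonance, $N=M=1$, exchanging $W$ and $v$ preserves $A$ and reflects the zero. This is the familiar ambiguity between an overcoupled and an undercoupled resonator. For $N$ resonances all $2^N$ choices occur, with the following weights.

**Theorem 1.** *Let $M=1$ and $\beta\in\{1,2\}$, and put $Y_\sigma=\sum_n\sigma_nY_n$. In the ensemble (1),*
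$$
\mathbb P(\sigma\mid A)\propto|\Delta(z)|^2\exp\Big[-\frac{\beta N}{8}Y_\sigma^2-\frac{\beta N}{4}\Big(\frac1\gamma-\frac1{\gamma_0}\Big)Y_\sigma\Big].\tag{4}
$$

The exponent of $|\Delta|$ is 2 for both values of $\beta$.

*Proof.* We use $(p,b)$ as coordinates on cavities. This is the Belevitch parametrization of a lossless two-port [9].

Let $\mathcal O$ be the set of pairs $(p,b)$ without a common real zero, where $p$ is complex and monic of degree $N$, $\deg b<N$, and $b$ is real if $\beta=1$. Its complement has codimension at least two, so $\mathcal O$ is connected. On $\mathcal O$ the first equation in (3) has a unique monic solution $q$ with all zeros in the lower half-plane. Since $q$ and $q^*$ are coprime, the map $q\mapsto qq^*$ has a nonzero Jacobian, of modulus $j(q)$ say. Hence $q$ is real analytic on $\mathcal O$.

Define real polynomials $D,F,a,c$ by
$$
q=D-F+i(a+c),\qquad p=D+F+i(c-a).
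$$
Then $D$ is monic of degree $N$ and the other three have lower degree. Moreover,
$$
Q:=\tfrac14(qq^*-pp^*-4bb^*)=ac-bb^*-DF .
$$
For a cavity, $D=\det(z-H)$, $F=D\det K$, and
$$
K=\frac1D\begin{pmatrix}a&b^*\\ b&c\end{pmatrix}=\sum_{j=1}^N\frac{\mathsf R_j}{z-\varepsilon_j},\qquad \mathcal S=\frac1q\begin{pmatrix}p&-2ib^*\\-2ib&p^*\end{pmatrix}.\tag{5}
$$
Here $\varepsilon_j$ are the eigenvalues of $H$, and $\mathsf R_j=U_j^\dagger U_j$, where $U_j$ is the $j$th row of $U$ in the eigenbasis.

Conversely, almost every point of $\mathcal O$ comes from a cavity. Define $K$ and $\mathcal S$ by the two matrices in (5). Since $Q=0$, they are related as in (2). The function $\mathcal S$ is unitary on the axis, analytic above it, and equal to 1 at infinity. By the maximum principle it is a contraction without the eigenvalue $-1$ in the open upper half-plane. So $\operatorname{Im}K\le0$ there, and $\det(1+\mathcal S)=4D/q$ shows that $D$ has only real zeros. Off the zero set of a nontrivial analytic function on $\mathcal O$, these zeros are simple and are not zeros of $a$. The residues of $K$ are then nonnegative, and they have rank one because $Q=0$. This is the form (5).

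Now evaluate the measure $\delta(Q)\,dp\,dq\,db$ on this branch in two ways. The delta function constrains the $2N$ real coefficients of $Q$, in the sense of the coarea formula. Integrating over $q$ gives a constant times $dp\,db/j(q)$.

Alternatively, pass to $(D,F,a,c,b)$ and then to $(\varepsilon_j,F,\mathsf R_j)$.

- We have $dD=|\Delta(\varepsilon)|\,d\varepsilon$.
- Replacing each of the $2+\beta$ real polynomials contained in $a,b,c$ by its residues gives one factor $|\Delta(\varepsilon)|$.
- Replacing $Q$ by its quotient by $D$ and its values $Q(\varepsilon_j)$ gives another such factor. The delta function of the quotient removes the integration over $F$.
- The identity $Q(\varepsilon_j)=D'(\varepsilon_j)^2\det\mathsf R_j$ gives $|\Delta(\varepsilon)|^{-4}$.

Altogether
$$
\frac{dp\,db}{j(q)}\propto|\Delta(\varepsilon)|^\beta\prod_jd\varepsilon_j\,\delta(\det\mathsf R_j)\,d\mathsf R_j .
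$$
For both values of $\beta$, the measure $\delta(\det\mathsf R)\,d\mathsf R=d\mathsf R_{11}\,d\mathsf R_{21}/\mathsf R_{11}$ is proportional to the image of $dU_j$. So the right-hand side is proportional to the image of $dH\,dU$, and $(p,b)$ has density proportional to $P(H,U)/j(q)$.

Finally, $dp\propto|\Delta(z)|^2\prod_n dE_n\,dY_n$. Changing signs at fixed $b$ preserves $q$. It therefore preserves $\operatorname{tr}\mathcal H^2$ and $T=|W|^2+|v|^2=-\operatorname{Im}\operatorname{tr}\mathcal H$, as well as $v^\dagger W$. We also have
$$
|W|^2-|v|^2=Y_\sigma,\qquad \operatorname{tr}H^2=\operatorname{Re}\operatorname{tr}\mathcal H^2+\tfrac12(T^2+Y_\sigma^2)+2|v^\dagger W|^2 .
$$
Substitution in (1) shows that (4) is the law of $\sigma$ given $(pp^*,b)$. These data determine $A$, and (4) depends on them only through $A$. ∎

**Two or more channels.** For $M\ge2$ the matrix $A$ is still accessible by intensity measurements, using coherent superpositions of incident waves. The answer now depends sharply on the symmetry class.

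**Theorem 2.** *Let $M\ge2$ and $N\ge2$. The following holds almost surely in the ensemble (1).*

*(a) For $\beta=1$, every real cavity of size $N$ with the same $A$ has the same $S(z)$. In particular $A$ determines all the signs.*

*(b) For $\beta=2$, each $\sigma$ is realized by exactly one cavity $(H_\sigma,U_\sigma)$ of size $N$ with the given $A$, up to a change of basis and the phase of $v$. Moreover*
$$
\mathbb P(\sigma\mid A)\propto P(H_\sigma,U_\sigma)\,|\Delta(z)|^2\,(\det X_\sigma)^{1-M}.
$$
*Here, with $p_\sigma=\prod_n(z-z_n)$, the positive definite matrix $X_\sigma$ is defined by*
$$
\sum_{k,l=0}^{N-1}(X_\sigma)_{kl}\,z^k\zeta^l=\frac{q(z)q^*(\zeta)-p_\sigma^*(z)p_\sigma(\zeta)-4b(z)b^*(\zeta)}{2i(\zeta-z)}.\tag{6}
$$

*Proof.* We first show that the entries of $b$ almost surely have no common zero $z$. By (3) such a $z$ is not a zero of $q$. The row $\psi=v^\dagger(z-\mathcal H)^{-1}\neq0$ would then satisfy $\psi W=0$, and hence $\psi(z-H)\in\mathbb Cv^\dagger$. Almost surely $H$ has simple spectrum and no entry of $U$ vanishes in its eigenbasis. It follows that $z$ is not an eigenvalue of $H$ and that $v^\dagger(z-H)^{-1}W=0$. The first column of $W$ allows finitely many such $z$, and the independent second column almost surely excludes them all.

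Consequently $b^*b$, and hence $A$, determines $b$ up to a constant phase.

(a) Mark the second cavity by tildes. Then $\tilde q=q$, $\tilde p\tilde p^*=pp^*$ and $\tilde b=e^{i\alpha}b$. Let $\phi=\gcd(p,\tilde p^*)$ collect the reflected zeros, so that $\omega:=\tilde p/p=\phi^*/\phi$. Put
$$
\Theta=\tilde SS^{-1}=(\tilde S^*)^{-1}S^* .
$$
This matrix is unitary on the axis and equals 1 at infinity. The formula
$$
S^{-1}=1+2iW^\dagger(z-H-iWW^\dagger+ivv^\dagger)^{-1}W
$$
shows that $S^{-1}$ has only simple poles, at the zeros of $p$, with residues of rank at most one. Comparing the two expressions for $\Theta$, we see that its poles lie among the zeros of $\phi$ and are of the same kind.

Since $\mathcal S$ is symmetric and unitary, $Sb^*=(p/q)\,b^T$, and likewise for the second cavity. Thus $\Theta b^T=e^{2i\alpha}\omega\, b^T$, and letting $z\to\infty$ gives $e^{2i\alpha}=1$.

The quotient $\det(t-\Theta)/(t-\omega)$ is therefore a polynomial in $t$, whose coefficients can have poles only at the zeros of $\phi$. There the numerator has at most a simple pole and the denominator has a simple pole. So the quotient is independent of $z$ and equals $(t-1)^{M-1}$. By unitarity,
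$$
\phi\,(\Theta-1)=(\phi^*-\phi)\,\frac{(b^*b)^T}{bb^*}.
$$
The left-hand side is a polynomial, and the entries of $b^*b$ have no common zero. Hence $bb^*$ divides $\phi^*-\phi$. But $\deg bb^*=2N-2>N-1\ge\deg(\phi^*-\phi)$. So $\phi^*=\phi$ and $\Theta=1$.

(b) We use the classical link between lossless completions and Riccati equations (see e.g. [12]), keeping track of the measure. Let $\mathbf e(z)=(1,z,\dots,z^{N-1})$, let $e_N$ be the last basis vector, and define the companion matrix $\Omega$ of $q$ by $\mathbf e(z)(z-\Omega)=q(z)e_N^T$. Define $G$ by $q\,v^\dagger(z-\mathcal H)^{-1}=\mathbf e(z)G$. Then $\Omega G=G\mathcal H$ and $v^\dagger=e_N^TG$. The matrix $G$ is invertible, since otherwise $\mathcal H$ would have an eigenvector orthogonal to $v$, and $q$ would share a zero with $p^*$.

The map $(q,G)\mapsto(\mathcal H,v^\dagger)$ is injective and holomorphic, so its Jacobian has no zeros. At $G=1$ the Jacobian is a polynomial in the coefficients of $q$, hence a constant. Covariance under right multiplication of $G$ gives
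$$
d\mathcal H\,dv\propto|\det G|^{2-2N}dq\,dG .
$$
The coefficient matrix of $b$ is $\mathsf b=GW$, so $dW=|\det G|^{-2M}d\mathsf b$.

Write $dH\,dU\propto\delta(\operatorname{Im}\mathcal H+UU^\dagger)\,d\mathcal H\,dU$. Multiplying the argument of $\delta$ by $G$ on the left and $G^\dagger$ on the right produces a factor $|\det G|^{2N}$. The image of $dG$ under $X=GG^\dagger$ is proportional to $dX$ on $X>0$. So the measure becomes
$$
(\det X)^{1-M}\,\delta(\mathcal R(X))\,dX\,dq\,d\mathsf b,\qquad \mathcal R(X)=\frac{\Omega X-X\Omega^\dagger}{2i}+\mathsf b\mathsf b^\dagger+Xe_Ne_N^TX .
$$

Multiply $\mathcal R(X)=0$ by $\mathbf e(z)$ on the left and $\mathbf e(\zeta)^T$ on the right. The result is (6), with $q-2i\,\mathbf e(z)Xe_N$ in place of $p_\sigma^*$. Setting $\zeta=z$ in the numerator shows that this polynomial is one of the $p^*_\sigma$. Conversely, each $\sigma$ defines a Hermitian matrix through (6), and the top coefficient in $\zeta$ gives $q-2i\,\mathbf e(z)X_\sigma e_N=p_\sigma^*$. So the Hermitian solutions are exactly the $X_\sigma$.

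Each solution satisfies
$$
X\ge2\int_0^\infty e^{-i\Omega t}\,\mathsf b\mathsf b^\dagger\, e^{i\Omega^\dagger t}\,dt>0,
$$
because the zeros of $q$ lie below the axis and $b$ vanishes at none of them. It determines $G$ up to a unitary factor, which proves existence and uniqueness of the cavity.

The derivative of $\mathcal R$ at $X_\sigma$ is $\dot X\mapsto(\Omega_\sigma\dot X-\dot X\Omega_\sigma^\dagger)/2i$, where $\Omega_\sigma=\Omega+2iX_\sigma e_Ne_N^T$ has characteristic polynomial $p_\sigma^*$. The delta function therefore gives $X_\sigma$ a weight proportional to $\prod_{n,k}|z_n-\bar z_k|^{-1}$. Since $|\Delta(z)|^2\prod_{n,k}|z_n-\bar z_k|$ does not depend on $\sigma$, the formula follows. ∎

**Non-perturbative treatment in the bulk limit.** From now on $M=1$ and $\beta\in\{1,2\}$. Fix $|E|<2$, put $\rho=\pi^{-1}\sqrt{1-E^2/4}$, and measure energy in mean level spacings, $\xi=N\rho\,(z-E)$. The coupling constants of [3] are
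$$
g=\frac{\gamma+\gamma^{-1}}{2\pi\rho},\qquad g_0=\frac{\gamma_0+\gamma_0^{-1}}{2\pi\rho}.
$$
Perfect coupling, $g=1$ or $g_0=1$, is allowed.

We construct the limit in the manner of [13], from two known facts. First, the rescaled levels $\lambda_j$ converge in law to the sine process of class $\beta$ [14]. This process is simple and stationary, with unit density and logarithmic number variance. It is mixing, because its correlation functions are determinants or Pfaffians of a bounded kernel that decays at infinity. Second, by [15, Theorem 1.1 and Remark 1.3],
$$
\mathbb E\,\big|N^{-1}\operatorname{tr}(z-H)^{-1}-m_{\rm sc}(z)\big|^2\le C\,(N\operatorname{Im}z)^{-2}
$$
for $\operatorname{Re}z=E$ and all sufficiently small $\operatorname{Im}z>0$, uniformly in $N$. Here $m_{\rm sc}$ is the Stieltjes transform of the semicircle law, with boundary value $m=E/2-i\pi\rho$.

In the new variable the matrix $K$ is
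$$
K_N(\xi)=\rho\sum_j\frac{u_ju_j^\dagger}{\xi-\lambda_j}.
$$
The $u_j$ are independent Gaussian vectors with covariance $\Gamma=\operatorname{diag}(\gamma,\gamma_0)$, independent of the levels. Take the imaginary part in the second fact, and compute the mean and variance over the $u_j$. For every $R>0$ this gives
$$
\limsup_{N\to\infty}\ \mathbb E\Big[\sum_j\frac1{R^2+\lambda_j^2}+\|K_N(iR)-m\Gamma\|^2\Big]\le C\,(R^{-1}+R^{-2}).\tag{7}
$$
The terms of the series for $K_N(\xi)-K_N(iR)$ decay like $|u_j|^2\lambda_j^{-2}$, so (7) controls its tails uniformly in $N$. Letting $N\to\infty$ and then $R\to\infty$, we find that $K_N$ converges in law, together with its poles and residues, to
$$
K(\xi)=m\Gamma+\lim_{R\to\infty}\rho\sum_ju_ju_j^\dagger\Big(\frac1{\xi-\lambda_j}-\frac1{iR-\lambda_j}\Big).\tag{8}
$$
The limit in $R$ exists in probability by (7), and the convergence is locally uniform away from the poles.

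A shift of all levels changes the subtracted terms in (8) by $O(1/R)$ in mean. Hence $K$ is a translation covariant function of the marked sine process, and it is stationary and mixing. The fixed orthogonal couplings of [3] are obtained on replacing $U$ by $U(U^\dagger U)^{-1/2}\Gamma^{1/2}$. Since $U^\dagger U\to\Gamma$, they lead to the same limit.

Put
$$
f_\pm=\det\big(1+i\operatorname{diag}(\pm1,1)K\big),\qquad S=f_-/f_+,\qquad A=1-|S|^2 .
$$
At finite $N$ these are $f_-=p/D$ and $f_+=q/D$. Write the zeros of $f_-$ as $x_n+i\sigma_n\eta_n$ with $\eta_n\ge0$, and set
$$
\xi_n=x_n+i\eta_n,\qquad\Phi(R)=\sum_n\frac{\eta_n}{R^2+|\xi_n|^2}.
$$
Let $\Phi_N$ be the same sum at finite $N$.

We condition on $A$ *after* taking the limit. For fixed couplings the order matters, because at finite $N$ the signs obey the sum rule $Y_\sigma=\gamma-\gamma_0$, which involves the whole band.

**Lemma 1.** *(a) Almost surely each $\lambda_j$ is a simple pole of $f_\pm$, and the zeros of $f_-$ are simple and are not zeros of $f_-^*f_+f_+^*$. Thus the $\xi_n$ are distinct, nonreal and determined by $A$.*

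*(b) The zeros have mean density $dx\,\mu(dy)$, where $\mu$ is a probability measure.*

*(c) $\mathbb E\,\Phi(R)\le CR^{-1}\ln R$ for $R\ge2$. Also $\Phi_N(R)\to0$ in probability as $N\to\infty$ and then $R\to\infty$.*

*Proof.* Label the levels by their distance from the origin.

(a) The four functions $f_\pm,f_\pm^*$ are constant multiples of $\det(K-i\epsilon)$ with $\epsilon=\operatorname{diag}(\pm1,\pm1)$. Fix $j$, write $u_j=\sqrt t\,u$ with $|u|=1$, and let $T_\epsilon$ be $K-i\epsilon$ with the $j$th term removed. Then
$$
\det(K-i\epsilon)=\det T_\epsilon+\frac{t\rho\,u^\dagger\operatorname{adj}(T_\epsilon)\,u}{\xi-\lambda_j}=(1-t\varphi_\epsilon)\det T_\epsilon,\qquad\varphi_\epsilon=\frac{\rho\,u^\dagger T_\epsilon^{-1}u}{\lambda_j-\xi}.
$$
At $\xi=\lambda_j$ the matrix $T_\epsilon+i\epsilon$ is Hermitian and almost surely has unequal diagonal entries. So all four $T_\epsilon(\lambda_j)$ are invertible. Their inverses are distinct, and are symmetric if $\beta=1$. For almost every $u$, therefore, the four $\varphi_\epsilon$ have distinct nonzero residues at $\lambda_j$. This proves the claim about poles, and shows that the $\varphi_\epsilon$ are nonconstant and pairwise different.

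Now let $\epsilon=\operatorname{diag}(-1,1)$. The two diagonal entries of $T_\epsilon$ can vanish only in opposite open half-planes, so $T_\epsilon$ is never the zero matrix. For almost every $u$, none of the countably many zeros of $\det T_\epsilon$ is then a zero of $f_-$. So every zero of $f_-$ solves $\varphi_\epsilon=1/t$.

A multiple or shared zero must also solve $\varphi_\epsilon'=0$, or $\det T_{\epsilon'}=0$, or $\varphi_\epsilon=\varphi_{\epsilon'}$, for some $\epsilon'\ne\epsilon$. These equations do not involve $t$ and have countably many solutions. Only countably many values of $t$ are therefore excluded, and $t$ has a density given $u$.

(b) By (7) and Fatou's lemma,
$$
\mathbb E\ln^+|f_\pm(iy)|\le C\ln(2+1/|y|).
$$
For a lower bound, let $s$ be the real part of the first entry of $u_1$, and $t$ the real part of the second entry of $u_2$. The function $f_-=1+\det K+i(K_{22}-K_{11})$ is quadratic in each of $s$ and $t$. Its coefficient of $s^2t^2$ is $\rho^2/((\xi-\lambda_1)(\xi-\lambda_2))$. A Gaussian variable satisfies $\inf_{\alpha\in\mathbb C}\mathbb E\ln|s-\alpha|>-\infty$. Factorizing first in $s$ and then in $t$ gives
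$$
\mathbb E\ln|f_-(iy)|\ge-C-\mathbb E\ln|(iy-\lambda_1)(iy-\lambda_2)|\ge-C\ln(2+|y|).
$$
The last step uses the number variance to bound the tail of $|\lambda_2|$.

We may therefore average the identity that expresses zeros minus poles as $(2\pi)^{-1}\nabla^2\ln|f_-|$. For $w(y)=\mathbb E\ln|f_-(iy)|$ it gives $w''=2\pi(\mu-\delta_0)$. So $w+\pi|y|$ is convex with second derivative $2\pi\mu$. Its slopes at infinity are $\pm\pi$, because $w=O(\ln|y|)$. Hence $\mu$ has mass one.

(c) At finite $N$, the function $f_-f_-^*/f_+^2=pp^*/q^2$ is bounded by 1 in the upper half-plane and vanishes at every $\xi_n$. It is therefore bounded by the Blaschke product with these zeros. Since
$$
\ln\Big|\frac{iR-\bar\xi_n}{iR-\xi_n}\Big|\ge\frac{2R\eta_n}{|iR-\bar\xi_n|^2}\ge\frac{R\eta_n}{R^2+|\xi_n|^2},
$$
we obtain
$$
R\,\Phi_N(R)\le2\ln|f_+(iR)|-\ln|f_-(iR)f_-(-iR)| .
$$
By the bounds in (b), the right-hand side converges in law to a variable of mean at most $C\ln R$. The zeros converge locally by (a) and Hurwitz's theorem, so Fatou's lemma gives the bound on $\Phi$ as well. ∎

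**Theorem 3.** *Let $M=1$ and $\beta\in\{1,2\}$. In the bulk limit, let $\Lambda$ be a finite set of zeros chosen on the basis of $A$. Given $A$ and the signs outside $\Lambda$, the signs in $\Lambda$ have probability proportional to*
$$
\exp\Big[-\sum_{\{n,k\}\subset\Lambda}J_{nk}\sigma_n\sigma_k-\sum_{n\in\Lambda}h_n\sigma_n\Big],\qquad J_{nk}=\ln\Big|\frac{\xi_n-\bar\xi_k}{\xi_n-\xi_k}\Big|>0,\tag{9}
$$
*where*
$$
h_n=h\eta_n+\sum_{k\notin\Lambda}J_{nk}\sigma_k,\qquad h=\frac{\pi\beta}{2}(g-g_0).
$$
*All the sums $J_n=\sum_{k\ne n}J_{nk}$ are almost surely finite.*

The interaction is the Green function of the half-plane. Two zeros with nearly equal $x_n$ and $\eta_n$ thus tend to lie on opposite sides of the axis. Once the $\xi_n$ are given, the couplings and the symmetry class enter only through $h$.

*Proof.* We have
$$
J_{nk}=\frac12\ln\Big(1+\frac{4\eta_n\eta_k}{|\xi_n-\xi_k|^2}\Big)\le\frac{2\eta_n\eta_k}{|\xi_n-\xi_k|^2}.\tag{10}
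$$
First let $\Lambda$ consist of the zeros in a disc $|\xi|<R_0$. By Lemma 1(b) there is almost surely no zero on its boundary. For $n\in\Lambda$ and $R\ge2R_0$, (10) gives
$$
\sum_{|\xi_k|>R}J_{nk}\le16R_0\,\Phi(R),
$$
and the same holds at finite $N$. By Lemma 1, $J_n$ is finite, and the interactions and boundary fields at finite $N$ converge jointly with the zeros.

In (4), $|\Delta(z)|^2$ equals $\exp(-\sum_{n<k}J_{nk}\sigma_n\sigma_k)$ times a factor independent of the signs. Suppose a change of signs in $\Lambda$ changes $\sum\sigma_n\eta_n$ by $\delta$. Then the exponent in (4) changes by
$$
-\frac{\beta}{4\rho}\big(Y_\sigma+\gamma^{-1}-\gamma_0^{-1}\big)\delta+O(\delta^2/N).
$$
This tends to $-h\delta$, because $Y_\sigma=|W|^2-|v|^2\to\gamma-\gamma_0$ in probability. So the finite-$N$ conditional probabilities converge to those of (9).

At finite $N$, resampling the signs in $\Lambda$ with these probabilities preserves the joint law of $A$ and the zeros. Test this identity against bounded continuous functions of the zero configuration and of finitely many values of $A$, and let $N\to\infty$. Resampling with (9) then preserves the limiting law, which is the assertion for discs. A general $\Lambda$ lies in some disc, and we condition further on the other signs in that disc. ∎

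**The number of perfect absorbing states.** Let $\Lambda_\ell=\{n:0\le x_n<\ell\}$. It contains $L$ zeros, of which $L_a$ lie below the axis. Let $\Pi=\mu((-\infty,0))$ be the crossing probability studied in [3]. Let $\hat L_a$ be the mean of $L_a$ under (9) on $\Lambda_\ell$ with *free boundary*, that is, with $h_n=h\eta_n$. This is an explicit function of the $\xi_n$ in the window.

**Theorem 4.** *Let $M=1$, $\beta\in\{1,2\}$ and $\gamma,\gamma_0>0$. In the bulk limit the following holds.*

*(a) Given $A$ and the signs outside the window, $L_a$ is distributed as a sum of $L$ independent Bernoulli variables. As $\ell\to\infty$, the empirical distribution of their success probabilities converges in probability to a nonrandom law $\nu$ with mean $\Pi$.*

*(b) The constant $V=\int\theta(1-\theta)\,\nu(d\theta)$ satisfies $0<V<\Pi(1-\Pi)$.*

*(c) With $\mathcal N$ the standard normal distribution function, and conditioning on $A$ alone,*
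$$
\sup_t\Big|\,\mathbb P\Big(\frac{L_a-\hat L_a}{\sqrt{V\ell}}\le t\ \Big|\ A\Big)-\mathcal N(t)\Big|\longrightarrow0\quad\text{in probability.}
$$

*(d) If $g=g_0$, then $(L_a-L/2)/\sqrt L$ converges in law, without any conditioning, to a centred Gaussian with variance $V\in(0,\frac14)$.*

By (c), no function of the spectrum estimates $L_a$ asymptotically better than $\hat L_a$. By (d), the weak-coupling binomial law of [3] is not exact for $M=1$ at any finite $g=g_0$.

The proof uses the following theorem [10, Conjecture 1.1, proved there in Section 2]. Let $\mathsf A\ge0$ and $\mathsf B$ be Hermitian matrices of the same size, and let subscripts denote principal submatrices. Then
$$
\sum_Is^{|I|}\det\mathsf A_I\,\det\mathsf B_{I^c}
$$
has only real zeros, unless it vanishes identically. Passing from real zeros to a central limit theorem is Harper's method [16].

**Lemma 2.** *Consider (9) for any finite set of distinct points in the upper half-plane and any real fields $h_n$.*

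*(a) The number of negative signs is distributed as a sum of independent Bernoulli variables.*

*(b) Replacing the fields $h_n$ by $h_n'$ changes its mean by at most $\sum_n\min(1,|h_n-h_n'|)$.*

*Proof.* (a) The Cauchy matrix $\mathsf C_{nk}=2i\sqrt{\eta_n\eta_k}/(\xi_n-\bar\xi_k)$ is Hermitian, with principal minors
$$
\det\mathsf C_I=\prod_{\{n,k\}\subset I}e^{-2J_{nk}}>0 .
$$
If $I$ is the set of negative signs, (9) is proportional to $\prod_{n\in I}e^{2h_n}\,\det\mathsf C_I\,\det\mathsf C_{I^c}$. Apply the quoted theorem with $\mathsf A_{nk}=e^{h_n+h_k}\mathsf C_{nk}$ and $\mathsf B=\mathsf C$. The generating polynomial $Z(s)$ of $|I|$ has positive coefficients and real zeros. So $Z(s)/Z(1)=\prod_k(1-\theta_k+\theta_ks)$ with $0<\theta_k<1$.

(b) It suffices to change one field $h_n$. Split $Z=Z_++Z_-$ according to $\sigma_n$. By (a), none of the polynomials $Z_+$, $Z_-$ and $Z_++aZ_-$ with $a>0$ vanishes in $\mathbb C\setminus(-\infty,0]$. So $Z_-/Z_+$ maps this slit plane into itself. Hence $t\mapsto\ln(Z_-/Z_+)(e^t)$ maps the strip $|\operatorname{Im}t|<\pi$ into itself and is real on the real axis. By the Schwarz–Pick lemma its derivative at $0$ has modulus at most 1.

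That derivative is the difference between the conditional means of $|I|$ given $\sigma_n=-1$ and given $\sigma_n=+1$. Changing $h_n$ leaves both conditional means unchanged, and changes $\mathbb P(\sigma_n=-1)$ by at most $\min(1,|h_n-h_n'|)$. ∎

*Proof of Theorem 4.* The Bernoulli representation follows from Theorem 3 and Lemma 2(a). By the ergodic theorem $L/\ell\to1$, almost surely and in mean. In particular, quantities bounded by $L/\ell$ are uniformly integrable.

*Step 1: boundary effects.* Put
$$
B_\ell=\sum_{n\in\Lambda_\ell}\min\Big(1,\sum_{k\notin\Lambda_\ell}J_{nk}\Big).
$$
We claim that $B_\ell/\ln^4\ell$ is bounded in probability. Consider the zeros with $x_k<0$; the other end of the window is treated in the same way. The zeros with $0\le x_n<2$ contribute at most 2 in mean. Divide the others into blocks $r\le x_n<2r$, where $r=2,4,8,\dots$ and $r\le\ell$.

We have
$$
\mathbb E\,\Phi(r)=\pi\int\frac{|y|}{\sqrt{r^2+y^2}}\,\mu(dy).
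$$
So by Lemma 1(c), a block contains on average at most $C\ln r$ zeros with $\eta_n>r$.

For its remaining zeros, $|\xi_n-\xi_k|\ge r$ and $|\xi_k|\le4|\xi_n-\xi_k|$. Then (10) gives $\sum_{x_k<0}J_{nk}\le34\,\eta_n\Phi(r)$. The sum of their $\eta_n$ is at most $6r^2\Phi(r)$. All blocks together therefore contribute at most $204\,\big(\sum_rr\Phi(r)\big)^2$ from such zeros, and $\mathbb E\sum_rr\Phi(r)\le C\ln^2\ell$. This proves the claim. Uniform integrability also gives $\mathbb EB_\ell=o(\ell)$.

*Step 2: the law $\nu$.* Multiply the weight (9) on $\Lambda_\ell$ by $s^{L_a}$, with $s>0$. This amounts to a shift of all fields. Let $\mathcal M_\ell(s)$ be the resulting mean of $L_a$ with free boundary. By Lemma 2(b), any boundary condition changes this mean by at most $B_\ell$.

Cut the window into blocks of length $\ell_0$, and apply this bound to each block, conditioning on the signs in the others. The ergodic theorem gives, almost surely,
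$$
\limsup_{\ell\to\infty}\Big|\frac{\mathcal M_\ell(s)}\ell-\frac{\mathbb E\mathcal M_{\ell_0}(s)}{\ell_0}\Big|\le\frac{\mathbb EB_{\ell_0}}{\ell_0}.
$$
Letting $\ell_0\to\infty$ shows that $\mathcal M_\ell(s)/\ell$ has a nonrandom limit $\mathcal M(s)$. By Step 1, every boundary condition gives the same limit in probability.

In terms of the Bernoulli parameters, the tilted mean is $\sum_ks\theta_k/(1-\theta_k+s\theta_k)$. These functions of $\theta$, together with the constants, span a dense subspace of $C[0,1]$, as differentiation at $s=1$ shows. So the empirical distribution converges to a nonrandom $\nu$, with
$$
\mathcal M(s)=\int\frac{s\theta}{1-\theta+s\theta}\,\nu(d\theta).\tag{11}
$$
Taking expectations at $s=1$ with the true boundary condition gives $\int\theta\,d\nu=\Pi$. This proves (a). The conditional variance of $L_a$, divided by $\ell$, tends to $V$ in probability.

*Step 3: $V>0$.* Choose $\kappa$ so large that the zeros with $J_n+|h|\eta_n\le\kappa$ have positive density. Let $L'$ be their number in the window, and condition on all other signs. Reversing one of the $L'$ remaining signs changes the weight by a factor of at most $e^{2\kappa}$.

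Let $\theta_k'$ be the Bernoulli parameters of this conditioned system. The sum $\sum_k\theta_k'/(1-\theta_k')$ is the probability of exactly one negative sign divided by the probability of none. It is therefore at most $L'e^{2\kappa}$, and by symmetry so is $\sum_k(1-\theta'_k)/\theta'_k$. Hence
$$
\sum_k\frac1{\theta_k'(1-\theta_k')}\le(2+2e^{2\kappa})L' .
$$
By the Cauchy–Schwarz inequality the variance $\sum_k\theta_k'(1-\theta_k')$ is at least $L'/(2+2e^{2\kappa})$. The law of total variance and the ergodic theorem give $V>0$.

*Step 4: $V<\Pi(1-\Pi)$.* The difference $\Pi(1-\Pi)-V$ is the variance of $\nu$, so we must show that $\nu$ is not a point mass. Set all signs outside the window to $+1$ and tilt by $s^{L_a}$. Denote the mean over the signs in the window by $\mathbb E_s$. Put $\chi_n=(1-\sigma_n)/2$ and $a_n=e^{2J_n+2h\eta_n}$. Reversing the $n$th sign gives
$$
\mathbb E_s\chi_n=sa_n\,\mathbb E_s\Big[(1-\chi_n)\exp\Big(-4\sum_{k\ne n}J_{nk}\chi_k\Big)\Big].
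$$
Hence $\mathbb E_s\chi_n\le\alpha_n:=\min(1,sa_n)$, and then
$$
\mathbb E_s\chi_n\ge sa_n\Big(1-\alpha_n-4\sum_{k\ne n}J_{nk}\alpha_k\Big)_+ .
$$
The right-hand side does not depend on the window. As $s\downarrow0$ the last factor increases to 1, because $J_n<\infty$.

Write $\langle a\rangle=\mathbb E\sum_{0\le x_n<1}a_n$ for the average over zeros. It is normalized by Lemma 1(b). Sum the last inequality over the window, take expectations, and let $\ell\to\infty$ and then $s\downarrow0$. With (11) this gives
$$
\int\frac{\theta}{1-\theta}\,d\nu\ \ge\ \langle e^{2J+2h\eta}\rangle .
$$
Exchanging the roles of the two signs gives the same bound with $\theta\to1-\theta$ and $h\to-h$. By the Cauchy–Schwarz inequality,
$$
\int\frac{\theta}{1-\theta}\,d\nu\int\frac{1-\theta}{\theta}\,d\nu\ \ge\ \langle e^{2J}\rangle^2>1,
$$
where infinite values are allowed. A point mass in $(0,1)$ would make the product equal to 1, and Step 3 excludes point masses at 0 and 1. This proves (b).

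*Step 5: the Gaussian limit.* Given $A$ and the outside signs, apply the Berry–Esseen theorem to the Bernoulli sum. Its variance is $V\ell+o(\ell)$ in probability. Its mean differs from $\hat L_a$ by at most $B_\ell$, which is $o(\sqrt\ell)$ in probability. This gives (c) with the outside signs included in the conditioning. Averaging over them proves (c), since $\hat L_a$ depends on $A$ only.

If $g=g_0$, then $h=0$, and the free-boundary weight is invariant under reversing all signs. So $\hat L_a=L/2$ and $\Pi=\frac12$. Averaging (c) over $A$ proves (d). ∎

**Conclusions.** For a cavity with one absorber, the absorbed power reveals which zeros have crossed the real axis if the cavity is time-reversal invariant and has at least two channels and two levels. With a single channel it leaves the signs random. In the bulk limit they obey the same Ising interaction in both symmetry classes, and the number of perfect absorbing states can be inferred only up to a Gaussian, strictly sub-binomial error.

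Several questions remain. We have not computed $V$ in closed form. For $\beta=2$ the kernel of [5] gives the unconditional variance $(gg_0-\frac13)/(g+g_0)^2$ per level. At $g=g_0$ this is $\frac14-\frac1{12g^2}$, in line with Theorem 4(d), and its analogue for $\beta=1$ would be of interest. We have not shown that the Gibbs state in Theorem 3 is unique, and Theorem 4 does not need this. An unconditional limit theorem for $\beta=1$ and $g\ne g_0$ would require the fluctuations of $\hat L_a$ itself.
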